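\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1.0in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lead}{\mathrm{lead}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Subscriptions versus regret minimization: the optimal trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction with $N$ experts over $T$ rounds when the learner must subscribe to every expert that it follows. Asi, Feldman, Kale, Koren, Singhal and Talwar recently showed that polylogarithmically many subscriptions suffice for regret $\tilde O(\sqrt T)$ against an oblivious adversary. They asked whether the optimal regret can be kept, whether the number of subscriptions can be reduced, and whether it must depend on $T$.

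We answer all three questions. We give an efficient algorithm with expected regret $O(\sqrt{T\log N})$ that makes $O(\log N\log T)$ subscriptions on every execution. More generally, for every $N$ and every target $R$ between constant multiples of $\sqrt{T\log N}$ and $T$, the expected number of subscriptions needed for regret $R$ is $\Theta(J\log(1+N/J))$, where $J=\log_2(T/R)$.

Our method resembles the way Daniely and Mansour pay for switching costs. The algorithm forgets part of an expert's lead, and the resulting drop in a potential pays for the subscription. It also shows that when each subscription costs $D$, the minimax regret including these costs is $\Theta(\sqrt{T\log N}+D\log N)$.
\end{abstract}

\newpage

\section{Introduction}

Prediction with expert advice is a basic model of repeated decision making. In each of $T$ rounds a learner follows one of $N$ experts and then sees the gains of all of them. Its regret is the amount by which its total gain falls short of that of the best expert. When the learner moves freely among the experts, the optimal regret is $\Theta(\sqrt{T\log N})$ (see, e.g., \cite{CBL06}).

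In many applications moving is not free. The classical way to model this is to charge for every switch between experts. This model is well understood: near-optimal regret requires about $\sqrt T$ switches, and that many suffice \cite{KV05,GVW10,AT18}.

A different model was recently proposed by Asi, Feldman, Kale, Koren, Singhal and Talwar \cite{AFKKST26}. The learner pays once for each expert that it uses, and can later return to that expert for free. For instance, installing a route in a network takes up a table entry, while moving traffic between installed routes does not. They showed that $\mathrm{polylog}(N,T)$ such \emph{subscriptions} suffice for regret $\sqrt T\cdot\mathrm{polylog}(N,T)$, and that $\Omega(\log N)$ are necessary. With this they determined the regret of differentially private online prediction against oblivious adversaries, up to logarithmic factors. They left three questions about subscriptions open. Is regret $O(\sqrt{T\log N})$ possible with polylogarithmically many subscriptions? Can the polylogarithmic number of subscriptions be improved? Is its dependence on $T$ necessary?

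Our main goal is to determine the trade-off between subscriptions and regret, and so answer these questions. We show that every additional $\Theta(\log N)$ subscriptions halve the regret, from $T$ down to the optimal $O(\sqrt{T\log N})$. Thus $O(\log N\log T)$ subscriptions suffice for optimal regret. When $N\ge\log^2T$ and $\log N\le T^{0.99}$, this many are necessary even for regret $T^{0.99}$.

Our algorithm resembles that of Daniely and Mansour \cite{DM19}, who extended the two-expert algorithm of Kapralov and Panigrahy \cite{KP11} to switching costs. In that algorithm, the weight of an expert is exactly $0$ until its lead passes one threshold, and exactly $1$ after it passes another. The algorithm deliberately forgets part of the lead, which lowers a potential function. Daniely and Mansour do not bound the amount of movement, which can be large. They show instead that the drop in the potential pays for it. We use similar accounting for $N$ randomly perturbed experts. The first time an expert is far ahead of all others, we forget one unit of its lead. This lowers the potential by one unit, and on average it happens to a constant fraction of the experts to which we subscribe.

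{\bf Related Work.}
The work closest to ours is \cite{AFKKST26}, and our overall plan comes from there: subscribe at random thresholds, turn subscriptions into an advantage over the experts, and use that advantage to double the scale at which the algorithm reacts. Their implementation samples a baseline from the exponential weights distribution and places recursively nested bets on rising experts. It loses logarithmic factors in both regret and subscriptions. Our main technical contribution is a single potential that collects the advantage with only constant-factor losses. We also borrow their soft-minimum measure of progress in Section~\ref{sec:hp}. Our lower bound combines their two motivating examples, repeated halving and disjoint blocks, at geometrically growing lengths.

Random perturbations go back to Hannan \cite{Han57}, and comparing two events by shifting the noise is the method of Kalai and Vempala \cite{KV05}. The connection between Gumbel noise and exponential weights is standard (e.g., \cite{ALST14}). The predictor of \cite{KP11,DM19} has also been used for movement costs in online convex optimization \cite{ZJYY22,MI26}. Private algorithms based on limited switching appear in \cite{AFKT23,AKLT24}. Memory-bounded algorithms \cite{SWXZ22,PR23} keep a small pool of experts at any one time, but do not limit the total number that pass through it.

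\section{Model and Results}

\subsection{Experts with a subscription budget}

There are $N\ge2$ experts and $T\ge 2$ rounds, and we assume that $\log N\le T$. An oblivious adversary fixes gain vectors $g_1,\ldots,g_T\in[0,1]^N$ in advance. In round $t$ the algorithm, which knows $T$, chooses $i_t\in[N]$ and then observes $g_t$. Its \emph{regret} and its \emph{number of subscriptions} are
\[
\max_{j\in[N]}\sum_{t=1}^Tg_t(j)-\sum_{t=1}^Tg_t(i_t)
\qquad\text{and}\qquad
|\{i_1,\ldots,i_T\}|\;.
\]
Obliviousness is needed, since an adaptive adversary can force $\Omega(T)$ subscriptions \cite{AFKKST26}. Logarithms are natural unless marked otherwise. We write $c_0$ for a large universal constant, which may differ between statements.

\begin{theorem}\label{thm:main}
For every $R$ with $c_0\sqrt{T\log N}\le R\le T/2$ there is an algorithm with $O(N\log N)$ per-round computation such that
\begin{itemize}
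\item its expected regret is at most $R$;
\item it makes $O(\log N\cdot\log(T/R))$ subscriptions on every execution;
\item it makes $O(T\log(N)/R)$ switches in expectation.
\end{itemize}
\end{theorem}

Taking the smallest allowed $R$ (or playing a single expert if the range is empty) gives the following.

\begin{corollary}
Expected regret $O(\sqrt{T\log N})$ is achievable with $O(\log N\log T)$ subscriptions on every execution.
\end{corollary}

The next theorem shows that both logarithmic factors are needed.

\begin{theorem}\label{thm:lower}
Let $\log N\le R\le T/16$ and $J=\log_2(T/R)$. Suppose that on every sequence an algorithm makes at most $\frac{J}{160}\log(1+N/J)$ subscriptions in expectation. Then on some sequence its expected regret is at least $3R$, and its regret is at least $2R$ with probability at least $1/2$.
\end{theorem}

The two theorems match when $N\ge J^2$. When $N\le J$, subscribing to all experts matches the lower bound. A variant of our algorithm covers the remaining range, with a bound on the expected number of subscriptions. Let $K^*(N,T,R)$ be the infimum of all $K$ such that some algorithm has expected regret at most $R$, and at most $K$ expected subscriptions, on every sequence.

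\begin{theorem}\label{thm:all}
For all $N\ge2$ and $c_0\sqrt{T\log N}\le R\le T/16$,
\[
K^*(N,T,R)=\Theta\left(J\log\left(1+\frac NJ\right)\right),\qquad J=\log_2(T/R)\;.
\]
\end{theorem}

\subsection{Subscription costs}

Instead of imposing a budget, we can add $D$ to the regret for every subscription.

\begin{theorem}\label{thm:price}
For $0<D\le T/\log N$, the minimax expected regret including subscription costs is $\Theta(\sqrt{T\log N}+D\log N)$.
\end{theorem}

{\bf Subscriptions versus switches:} A cost of $D\ge1$ per switch multiplies the optimal regret by order $\sqrt D$ \cite{KV05,GVW10}. A cost of $D$ per subscription only adds a term that is independent of $T$.

\subsection{High probability and tracking}

The regret bound of \cite{AFKKST26} holds with probability $1-1/T$. Our method also gives guarantees of this kind.

\begin{theorem}\label{thm:hp}
Let $0<\delta\le1/2$ and $c_0\sqrt{T\log(N/\delta)}\le R\le T/2$. There is an efficient algorithm whose regret is at most $R$ with probability at least $1-\delta$, and which makes $O(\log(N/\delta)\cdot\log(T/R))$ subscriptions on every execution.
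\end{theorem}

Finally, we can compete with a changing expert. The \emph{$S$-piece regret} compares the algorithm with the best sequence of experts that changes at most $S-1$ times.

\begin{theorem}\label{thm:track}
Let $1\le S\le T$, $\Lambda=S\log(NT/S)$ and $c_0\sqrt{T\Lambda}\le R\le T/16$. There is an efficient algorithm with expected $S$-piece regret at most $R$ that makes $O(\Lambda\log(T/R))$ subscriptions on every execution. When $N\ge T^2$, this number is optimal up to a constant factor.
\end{theorem}

\section{Overview of the Proofs}

This section sketches the proof of Theorem~\ref{thm:main}. Full proofs begin in Section~\ref{sec:olo}.

{\bf Why lazy algorithms are not enough.}
Suppose that the experts gain $\frac12$ per round, except that they take turns making an excursion with gains
\[
\underbrace{1,1,\ldots,1}_{4R\text{ times}},\;\;\underbrace{0,0,\ldots,0}_{4R\text{ times}}\;.
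\]
Exponential weights, tuned for regret $R$, moves most of its weight to each of these experts in turn. With enough experts it makes $\Omega(T/R)$ subscriptions, however lazily it is implemented. It also earns nothing from them, because it leaves each expert at the same height at which it joined. An algorithm that leaves at a greater height would profit from every excursion that it follows.

{\bf Paying for a subscription.}
Fix a learning rate $\eta$. The score of expert $j$ is $\eta$ times its total gain, plus a Gumbel variable $Z_j$. We play the Euclidean projection of the score vector onto the simplex, so only experts within $1$ of the top score get positive weight. The first time an expert leads by more than $2$, we subtract $1$ from its score. At that moment it has weight $1$ both before and after the subtraction. The prediction does not change, and the associated potential, a smoothed maximum of the scores, falls by exactly $1$.

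The comparator loses at most one unit of score in this way, while the algorithm is credited with one unit for \emph{every} expert that was charged. Now consider an expert that comes within $3$ of the top. Had its noise been larger by $5$, it would have been charged, and this shift lowers the noise density by a factor of at most $e^5$. A similar shift shows that only $O(1)$ experts are near the top at a given time, in expectation, which controls the second-order error. Altogether,
\begin{equation}\label{eq:sketch}
\E[\text{regret}]+\frac{e^{-5}}{\eta}\,\E[\text{subscriptions}]\le\frac{\log N+2}{\eta}+e^3\eta T\;.
\end{equation}

{\bf From a cost to a budget.}
We stop after $O(\log N)$ subscriptions and restart with rate $\eta/2$. By a stopped version of \eqref{eq:sketch}, these subscriptions have earned enough, in expectation, to cover the term $2(\log N+2)/\eta$ of the new run. Only the first run's term is left uncovered. After $O(\log(T/R))$ restarts the earnings exceed $T$, and the algorithm can stay with one expert until the end.

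\section{Future Directions}

Two gaps remain. For $J<N<J^2$ our optimal bound on subscriptions holds in expectation. For a budget that must hold on every execution, the upper and lower bounds in this range differ by a factor of $O(\log\log T)$. In addition, Theorem~\ref{thm:hp} matches Theorem~\ref{thm:lower} when $N\ge J^2$ and $\delta\ge N^{-O(1)}$, but we do not know the right dependence on smaller $\delta$. We have not tried to optimize constants.

We do not treat the open problems of \cite{AFKKST26} that concern privacy. Another direction is to obtain a version of Theorem~\ref{thm:price} on all time intervals simultaneously, as \cite{DM19} did for switching costs. It would also be useful to implement the algorithm efficiently for exponentially large classes, such as the paths in a graph.

\section{Online Linear Optimization with Subscription Cost}\label{sec:olo}

\subsection{Notations and conventions}

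Let $\Delta(N)$ be the probability simplex. We write $\one_A$ for the indicator vector of $A\subseteq[N]$, $\one_j$ for the $j$th unit vector, and $\max v$ for $\max_jv(j)$. Let $\psi(a)=\log\sum_je^{a(j)}$. Running times count real arithmetic and sampling at unit cost.

Let $Z=(Z_1,\ldots,Z_N)$ have independent standard Gumbel coordinates, so that $\Pr(Z_j\le z)=\exp(-e^{-z})$. Multiplying distribution functions shows that for every fixed $a\in\reals^N$,
\begin{equation}\label{eq:gumbel}
\max(a+Z)-\psi(a)\quad\text{is a standard Gumbel variable.}
\end{equation}
Also, $\Pr(Z_j>z)\le e^{-z}$. The density $f(z)=\exp(-z-e^{-z})$ satisfies $f(z+b)\ge e^{-b}f(z)$ for $b\ge0$. Hence, for every measurable $A\subseteq\reals^N$,
\begin{equation}\label{eq:shift}
\Pr(Z\in A+b\one_j)\ge e^{-b}\Pr(Z\in A)\;.
\end{equation}

\subsection{From experts to online linear optimization}

Our algorithms compute distributions $x_t\in\Delta(N)$ and draw $i_t$ from $x_t$. The distributions depend on the gains and the noise, but never on these draws. The expected gain in round $t$ is therefore $\E\inner{x_t,g_t}$. The number of subscriptions is at most the size of the union of the supports of the $x_t$, which we call the number of experts \emph{used}. By a standard coupling \cite{BB00,DM19}, the draws can be made online so that, given the distributions, $\Pr(i_{t+1}\ne i_t)=\frac12\|x_{t+1}-x_t\|_1$. In Section~\ref{sec:hp} we use independent draws instead.

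\subsection{The basic algorithm}

Define
\[
\Phi(v)=\max_{x\in\Delta(N)}\left(\inner{x,v}-\tfrac12\|x\|_2^2\right).
\]
The maximizer $\Pi(v)$ is the Euclidean projection of $v$ onto $\Delta(N)$, also known as sparsemax \cite{MA16}. An execution of Algorithm~\ref{alg:run} is called a \emph{run}. Time is counted from the start of the run.

\begin{algorithm}[H]
\caption{A run (with rate $\eta\in(0,1]$, integer cap $M\ge 1$, horizon $n$ and initial scores $a_0\in\reals^N$)}\label{alg:run}
\begin{algorithmic}[1]
\STATE Draw $Z$ and set $P_{-1}=Q_{-1}=\emptyset$
\FOR{$t=0,1,\ldots$}
\STATE Let $a_t=a_0+\eta\sum_{s\le t}g_s$, \ $u_t=a_t+Z$ \ and \ $\lead_t(j)=u_t(j)-\max_{i\ne j}u_t(i)$
\STATE Let $F_t=\{j:\lead_t(j)>-3\}$ and $P_t=P_{t-1}\cup F_t$
\STATE Let $Q_t=Q_{t-1}\cup\{j:\lead_t(j)>2\}$ and $v_t=u_t-\one_{Q_t}$
\STATE If $t=n$ or $|P_t|>M$, set $\tau=t$ and stop
\STATE Predict $x_{t+1}=\Pi(v_t)$ and observe $g_{t+1}$
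\ENDFOR
\end{algorithmic}
\end{algorithm}

We call $F_t$ the \emph{front}, $P_t$ the \emph{pool}, and $Q_t$ the set of \emph{charged} experts. Leads are measured in $u_t$, so charging does not affect them. The run \emph{overflows} if $|P_\tau|>M$. Since the gains are fixed in advance, the analysis can refer to all these quantities for every $t\le n$, even after the run stops.

\begin{theorem}\label{thm:run}
A run uses at most $\min\{M,|P_\tau|\}$ experts, and $\E\sum_{t=1}^{\tau-1}\|x_{t+1}-x_t\|_1\le e^3\eta n$. If $a_0=0$, then for every fixed expert $j^*$,
\[
\E\sum_{t=1}^\tau\big(g_t(j^*)-\inner{x_t,g_t}\big)\le\frac{\log N+2-e^{-5}\,\E\min\{M,|P_\tau|\}}{\eta}+e^3\eta n\;.
\]
\end{theorem}

\subsubsection{Proof of Theorem~\ref{thm:run}}

\paragraph{Properties of $\Phi$}
We start with some elementary facts about the projection.

\begin{lemma}\label{lem:phi}
For every $v\in\reals^N$:
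\begin{enumerate}
\item $\max v-\frac12\le\Phi(v)\le\max v$.
\item If $\Pi(v)(j)>0$ then $v(j)>\max v-1$. In particular, if $v(j)\ge v(i)+1$ for all $i\ne j$, then $\Pi(v)=\one_j$ and $\Phi(v)=v(j)-\frac12$.
\item Let $h\in[0,\eta]^N$ with $\eta\le1$, and let $s=|\{j:v(j)>\max v-2\}|$. Then
\[
\|\Pi(v+h)-\Pi(v)\|_1\le\eta s\qquad\text{and}\qquad\Phi(v+h)\le\Phi(v)+\inner{\Pi(v),h}+\eta^2s\;.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from the definition, using a vertex of the simplex for the lower bound. The optimality conditions give $\Pi(v)(j)=(v(j)-\theta)_+$ for some $\theta\in\reals$. No coordinate exceeds $1$, so $\theta\ge\max v-1$. This proves part 2.

For part 3, let $x=\Pi(v)$ and $x'=\Pi(v+h)$. By part 2, both are supported on $\{j:v(j)>\max v-2\}$. Projections onto convex sets are firmly nonexpansive, so
\[
\|x'-x\|_2^2\le\inner{x'-x,h}\le\eta\|x'-x\|_1\le\eta\sqrt s\,\|x'-x\|_2\;.
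\]
Thus $\|x'-x\|_2\le\eta\sqrt s$, which gives $\|x'-x\|_1\le\eta s$ and $\inner{x'-x,h}\le\eta^2s$. Finally,
$\Phi(v+h)=\inner{x',v+h}-\frac12\|x'\|_2^2\le\Phi(v)+\inner{x',h}$.
\end{proof}

\paragraph{The potential argument}
The next lemma is deterministic.

\begin{lemma}\label{lem:path}
Fix any noise vector. For $1\le t\le n$, the distribution $x_t$ is supported on
\[
\{j:u_{t-1}(j)>\max u_{t-1}-2\}\subseteq F_{t-1}\;,
\]
and $\|x_{t+1}-x_t\|_1\le\eta|F_{t-1}|$. Moreover,
\[
\eta\sum_{t=1}^\tau\inner{x_t,g_t}\ge\max u_\tau-\max u_0+|Q_\tau|-\frac32-\eta^2\sum_{t=0}^{\tau-1}|F_t|\;.
\]
\end{lemma}
\begin{proof}
Coordinatewise, $u_t-1\le v_t\le u_t$. Together with part 2 of Lemma~\ref{lem:phi}, this gives the claim about supports. It also gives $\{j:v_t(j)>\max v_t-2\}\subseteq F_t$.

Let $w_t=u_t-\one_{Q_{t-1}}$, so that $w_0=u_0$ and $w_t=v_{t-1}+\eta g_t$ for $t\ge1$. We claim that
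\begin{equation}\label{eq:drop}
\Pi(v_t)=\Pi(w_t)\qquad\text{and}\qquad\Phi(v_t)=\Phi(w_t)-(|Q_t|-|Q_{t-1}|)\;.
\end{equation}
This is clear if $Q_t=Q_{t-1}$. Otherwise exactly one expert $j$ is added, since only one expert can have a positive lead. For $i\ne j$ we have $w_t(j)=u_t(j)>u_t(i)+2\ge w_t(i)+2$. So $j$ leads by at least $1$ in both $w_t$ and $v_t=w_t-\one_j$, and \eqref{eq:drop} follows from part 2 of Lemma~\ref{lem:phi}.

By \eqref{eq:drop} and part 3 of Lemma~\ref{lem:phi}, we get $\|x_{t+1}-x_t\|_1\le\eta|F_{t-1}|$ and
\[
\Phi(v_t)+|Q_t|\le\Phi(v_{t-1})+|Q_{t-1}|+\eta\inner{x_t,g_t}+\eta^2|F_{t-1}|\;.
\]
Sum over $t=1,\ldots,\tau$, and use $\Phi(v_0)+|Q_0|=\Phi(u_0)\le\max u_0$ and $\Phi(v_\tau)\ge\max u_\tau-\frac32$.
\end{proof}

\paragraph{Shifting the noise}
We now show that the front is small, and that a constant fraction of the pool is charged by the time the run stops.

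\begin{lemma}\label{lem:shift}
For every $a_0$ we have $\E|F_t|\le e^3$ for all $t\le n$, and $\E|Q_\tau|\ge e^{-5}\,\E\min\{M,|P_\tau|\}$.
\end{lemma}
\begin{proof}
Adding $b\ge0$ to $Z_j$ raises $\lead_t(j)$ by $b$ for every $t$, and does not raise the lead of any other expert. By \eqref{eq:shift}, $\Pr(j\in F_t)\le e^3\Pr(\lead_t(j)>0)$. The events $\{\lead_t(j)>0\}$, $j\in[N]$, are disjoint, which proves the first claim.

For $j\in P_\tau$, let $\sigma_j$ be the time at which $j$ enters the pool. Order $P_\tau$ by entry time, breaking ties by index. Let $A_j$ be the set of noise vectors for which $j$ is among the first $M$ members of $P_\tau$. Then $\sum_j\Pr(Z\in A_j)=\E\min\{M,|P_\tau|\}$.

Fix $z\in A_j$, and use primes for the run with noise $z+5\one_j$. For $t<\sigma_j$ we have $P'_t\subseteq P_t\cup\{j\}$. All members of $P_t$ precede $j$ in the order, so $|P'_t|\le M$. As $\sigma_j\le n$, it follows that $\tau'\ge\sigma_j$. Also, $\lead'_{\sigma_j}(j)=\lead_{\sigma_j}(j)+5>2$. Hence $j\in Q'_{\tau'}$. By \eqref{eq:shift},
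\[
\Pr(j\in Q_\tau)\ge\Pr(Z\in A_j+5\one_j)\ge e^{-5}\Pr(Z\in A_j)\;.
\]
Summing over $j$ proves the second claim.
\end{proof}

\paragraph{Completing the proof}
By Lemma~\ref{lem:path}, every expert that is used lies in $P_{\tau-1}$, whose size is at most $\min\{M,|P_\tau|\}$. The movement bound follows from Lemma~\ref{lem:path} and $\E|F_t|\le e^3$.

Now let $a_0=0$. Then $\max u_\tau\ge\eta\sum_{t\le\tau}g_t(j^*)+Z_{j^*}$, so Lemma~\ref{lem:path} gives
\begin{equation}\label{eq:runregret}
\sum_{t=1}^\tau\big(g_t(j^*)-\inner{x_t,g_t}\big)\le\frac{\max Z-Z_{j^*}+\frac32-|Q_\tau|}{\eta}+\eta\sum_{t=0}^{n-1}|F_t|\;.
\end{equation}
By \eqref{eq:gumbel}, $\E[\max Z-Z_{j^*}]=\log N$. Taking expectations and applying Lemma~\ref{lem:shift} proves Theorem~\ref{thm:run}. \qed

\subsection{Combining runs}

We next chain runs with decreasing rates. The analysis has a parameter $B$, so that it can be reused for tracking.

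\begin{algorithm}[H]
\caption{Combining runs (with parameters $B$ and $\rho$)}\label{alg:chain}
\begin{algorithmic}[1]
\STATE Set $M=\lceil2e^5B\rceil$, \ $\kappa=\lceil\log_2(T/\rho)\rceil$ \ and \ $\eta_k=2^{-k}B/\rho$
\FOR{$k=0,\ldots,\kappa-1$, as long as rounds remain}
\STATE Execute a run with fresh noise, rate $\eta_k$, cap $M$, $a_0=0$, and all remaining rounds as its horizon
\ENDFOR
\STATE Follow expert $1$ in any remaining rounds
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:chain}
Fix the gains and a comparator sequence of experts. Suppose that from any starting round, a run uses at most $M$ experts, and its expected regret to the comparator over the rounds that it plays is at most
\begin{equation}\label{eq:hyp}
\frac{B-e^{-5}M\Pr(\text{overflow})}{\eta}+e^3\eta n\;.
\end{equation}
If $\sqrt{TB}\le\rho\le T/2$, then Algorithm~\ref{alg:chain} uses at most $\kappa M+1$ experts, and its expected regret to the comparator is at most $42\rho$.
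\end{lemma}
\begin{proof}
The bound on the number of experts is immediate. The assumption on $\rho$ gives $B\le\rho$, so all rates are at most $1$.

For $k<\kappa$ let $p_k$ be the probability that run $k$ starts, and let $p_\kappa$ be the probability that rounds remain after the last run. Run $k$ overflows with probability at least $p_{k+1}$. Its noise is independent of its starting round, so \eqref{eq:hyp} applies conditionally on the past. Since $e^{-5}M/\eta_k\ge B/\eta_{k+1}$, the expected regret is at most
\[
\sum_{k=0}^{\kappa-1}\left(\frac{p_kB}{\eta_k}-\frac{p_{k+1}B}{\eta_{k+1}}+e^3\eta_kT\right)+p_\kappa T
\le\rho-p_\kappa(2^\kappa\rho-T)+\frac{2e^3TB}{\rho}\le(1+2e^3)\rho\le42\rho\;.\qedhere
\]
\end{proof}

\section{Experts with Few Subscriptions}

\subsection{Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The best expert is determined by the gains alone. By Theorem~\ref{thm:run}, it satisfies \eqref{eq:hyp} with $B=\log N+2\le4\log N$. Apply Lemma~\ref{lem:chain} with $\rho=R/42$. This gives the bounds on regret and subscriptions.

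There are at most $\kappa$ switches at the ends of runs. Within runs, the expected number of switches is at most $\frac12\sum_ke^3\eta_kT\le e^3TB/\rho$. The total is $O(T\log(N)/R)$. In each round we update the leads in time $O(N)$ and project onto the simplex by sorting. Starting a run takes time $O(N)$, which we amortize over the $T\ge\kappa$ rounds.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:price}]
Use a single run with $M=N$, $n=T$ and $a_0=0$. It never overflows, and Theorem~\ref{thm:run} gives \eqref{eq:sketch}. Take $\eta=\min\{e^{-5}/D,\sqrt{\log(N)/T}\}$.
\end{proof}

\subsection{A lower bound}

Our building block is the halving instance of \cite{AFKKST26}. An \emph{episode} of depth $d$ and stage length $\ell$ has its own group of $2^d$ experts, indexed by $\{0,1\}^d$, and an independent uniformly random string $w\in\{0,1\}^d$. It consists of $d$ stages of $\ell$ rounds each. In stage $s$, the members of the group that agree with $w$ in the first $s$ bits gain $1$ per round. All other experts gain $0$. The expert indexed by $w$ gains $d\ell$ in total.

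\begin{lemma}\label{lem:episode}
In a sequence of episodes with disjoint groups, the expected gain of any algorithm in an episode is at most $2\ell$ times the expected number of members of that episode's group to which it subscribes.
\end{lemma}
\begin{proof}
Fix a member $j$. Let $E_s$ be the event that $j$ is first played in stage $s$, where $s=0$ means before the episode. This event is independent of $w_{s+1},\ldots,w_d$. On $E_s$, the algorithm can gain from $j$ in stage $s'$ only if $s'\ge s$ and $j$ agrees with $w$ in positions $s+1,\ldots,s'$. Its expected gain from $j$ is thus at most
\[
\sum_s\Pr(E_s)\sum_{s'\ge s}2^{s-s'}\ell\le2\ell\sum_s\Pr(E_s)\;.
\]
The last sum is at most the probability of subscribing to $j$. Now sum over $j$.
\end{proof}

Theorem~\ref{thm:lower} is the case $S=1$ of the following.

\begin{theorem}\label{thm:lowerS}
Let $N'=\lfloor N/S\rfloor\ge2$, $S\log N\le R\le T/16$ and $J=\log_2(T/R)$. Suppose that on every sequence an algorithm makes at most $K\le\frac{SJ}{160}\log(1+N'/J)$ subscriptions in expectation. Then on some sequence its $S$-piece regret is at least $3R$ in expectation, and at least $2R$ with probability at least $1/2$.
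\end{theorem}
\begin{proof}
Let $m=\min\{\lfloor J\rfloor-3,\lfloor N'/2\rfloor\}\ge1$ and $d=\lfloor\log_2(N'/m)\rfloor\ge1$. We first check that
\[
md\ge\frac J{10}\log\left(1+\frac{N'}J\right).
\]
If $m=\lfloor N'/2\rfloor$, this follows from $m\ge N'/3$ and $\log(1+x)\le x$. Otherwise $J/5\le m\le J$, and $\log(1+N'/J)\le\log(1+2^{d+1})\le2d$. In both cases we conclude that $K\le Smd/16$.

The random sequence has $m$ phases. Phase $k$ consists of $S$ episodes of depth $d$ and stage length $\ell_k=2^{k-1}\ell_1$, where $\ell_1=\lfloor T/(Sd2^m)\rfloor$. The groups are disjoint, which is possible because $Sm2^d\le N$. Since $T/2^m\ge8R\ge Sd$, we have $\ell_1\ge1$ and
\[
Sd\ell_1\ge T/2^{m+1}\ge4R\;.
\]
The phases take at most $T$ rounds, and we pad with zero gains.

Let $K_k$ be the expected number of subscriptions to the experts of phase $k$, so that $\sum_kK_k\le K$. Put $\bar K_k=\sum_{i\le k}2^{i-k}K_i$. Then $\sum_k\bar K_k\le2K$, so some $k$ has $\bar K_k\le2K/m\le Sd/8$. By Lemma~\ref{lem:episode}, the expected gain of the algorithm up to the end of phase $k$ is at most
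\[
2\sum_{i\le k}\ell_iK_i=2\ell_k\bar K_k\le\Gamma/4\;,\qquad\text{where }\Gamma=Sd\ell_k\ge4R\;.
\]

Replace all gains after phase $k$ by zero. This does not affect the algorithm before that point. For some fixed realization of the resulting sequence, the algorithm's expected total gain is at most $\Gamma/4$. By Markov's inequality, its gain is at most $\Gamma/2$ with probability at least $1/2$. The $S$-piece comparator that follows the winners of the episodes of phase $k$ gains $\Gamma$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:price}]
For $\log N\le T$, every algorithm has expected regret $\Omega(\sqrt{T\log N})$ on some sequence, even without costs \cite{CBL06,BPS09}. This covers $D<2$. For $D\ge2$, also consider a single episode with $d=\lfloor\log_2N\rfloor$ and $\ell=\lfloor D/2\rfloor$, which fits in $T$ rounds. By Lemma~\ref{lem:episode}, the expected gain is at most the expected subscription cost. The expected regret including costs is therefore at least $d\ell=\Omega(D\log N)$.
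\end{proof}

\subsection{A small number of experts}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The lower bound is Theorem~\ref{thm:lower}. For $N\ge J^2$ the upper bound is Theorem~\ref{thm:main}. For $N\le J$ we have $N=O(J\log(1+N/J))$, and we run exponential weights on all experts, with regret at most $\sqrt{T\log(N)/2}$ \cite{CBL06}.

Assume that $J<N<J^2$. We will truncate the noise to make restarts cheaper. The shifting argument then fails for experts with very large noise, so we keep these experts the same in all runs.

\emph{The algorithm.} Let $\rho=R/350\ge\sqrt{T\log N}$, $\eta_k=2^{-k}\log(N)/\rho$, $L=\log(N/J)$ and $k_0=\lceil\log_2J\rceil$. Draw $Z$ once, and let $\bar Z_j=\min\{Z_j,L\}$. Run $k$ has rate $\eta_k$, cap $N$ and $a_0=0$. For $k<k_0$ it uses noise $Z$, and we set $B_k=\log N+2$. For $k\ge k_0$ it uses noise $\bar Z$, and we set $B_k=L+2$.

We end run $k$ at the first time $t$ with $\E|Q_t|\ge2B_k$, where the expectation is over $Z$. This number is determined by the gains seen so far. By induction, the starting and ending times of all runs are independent of $Z$, so each can be analyzed as a run with a fixed horizon. At most one expert is charged per step, so $\E|Q_\tau|\le2B_k+1$. After $\kappa=\lceil\log_2(\eta_0T)\rceil=O(J)$ runs we follow expert $1$.

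\emph{Subscriptions.} Let $U=\{j:Z_j>L-5\}$, so that $\E|U|\le Ne^{5-L}=e^5J$. If $j\notin U$, adding $b\le5$ to $Z_j$ adds $b$ to $\bar Z_j$. We can therefore repeat the proof of Lemma~\ref{lem:shift}, intersecting each event that is shifted with $\{j\notin U\}$. For the truncated runs this gives
\[
\E|F_t|\le e^3+e^5J\qquad\text{and}\qquad\E|P_\tau\setminus U|\le e^5\,\E|Q_\tau|\;.
\]
Lemma~\ref{lem:shift} applies directly to the other runs. The expected number of subscriptions is at most
\[
1+e^5J+e^5\sum_{k<\kappa}(2B_k+1)=O\big(J+\log J\log N+JL\big)=O\big(J\log(1+N/J)\big)\;.
\]

\emph{Regret.} Since $L>0$, we have $\E[\max\bar Z-\bar Z_{j^*}]\le L+\int_0^\infty\exp(-e^s)\,ds\le L+\frac12$. By \eqref{eq:runregret}, which holds for any noise vector, the expected regret in run $k$ is at most
\[
\frac{B_k-\E|Q_\tau|}{\eta_k}+\eta_kT\left(e^3+e^5J\cdot1[k\ge k_0]\right).
\]
If rounds remain after run $k$, then $\E|Q_\tau|/\eta_k\ge B_{k+1}/\eta_{k+1}$. This cancels the term $B_{k+1}/\eta_{k+1}$ of the next run. For $k=\kappa-1$ it is at least $T$, and covers the remaining rounds. Since $J\eta_{k_0}\le\eta_0$, the total is at most $B_0/\eta_0+2(e^3+e^5)\eta_0T\le350\rho$.
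\end{proof}

\section{High Probability}\label{sec:hp}

To get concentration, we replace each run by many short runs with a constant cap and fresh noise. The unperturbed scores $a_t$ are carried from one short run to the next. We measure progress by $\psi(a_t)$, so we need to know that the top perturbed score is not far below it when a run stops. The proof of the following lemma is deferred to Section~\ref{sec:lag}.

\begin{lemma}\label{lem:lag}
Every run satisfies $\E\exp\big(\psi(a_\tau)-\max u_\tau\big)\le(M+2)^2$.
\end{lemma}

In the rest of this section $M=10^4$. A run is \emph{short} if $M\eta^2\le1$ and $n\le\lceil1/(M\eta^2)\rceil$.

\begin{lemma}\label{lem:mgf}
There is a universal constant $\lambda>0$ such that for every short run, the random variable
\[
X=\psi(a_\tau)-\psi(a_0)-\eta\sum_{t=1}^\tau\inner{x_t,g_t}+1-M\cdot1[\text{no overflow}]
\]
satisfies $\E e^{\lambda X}\le1$.
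\end{lemma}
\begin{proof}
For $t<\tau$ we have $|F_t|\le|P_t|\le M$, so $\eta^2\sum_{t<\tau}|F_t|\le2$. Let
\[
V_1=(\max u_0-\psi(a_0))_+\;,\qquad V_2=(\psi(a_\tau)-\max u_\tau)_+\;,\qquad V=V_1+V_2+\tfrac72\;.
\]
By Lemma~\ref{lem:path},
\[
X\le Y:=V+1-|Q_\tau|-M\cdot1[\text{no overflow}]\;.
\]
By \eqref{eq:gumbel}, $\E e^{V_1/2}\le2$. By Lemma~\ref{lem:lag}, $\E e^{V_2/2}\le\sqrt{1+(M+2)^2}\le M+3$. The Cauchy--Schwarz inequality gives
\[
\E e^{V/4}\le e^{7/8}\sqrt{2(M+3)}\le M\;,
\]
and hence $\E V\le4\log M\le37$. By Lemma~\ref{lem:shift}, $\E|Q_\tau|+M\Pr(\text{no overflow})\ge e^{-5}M\ge67$. In particular, $\E Y\le-1$.

Since $Q_{\tau-1}\subseteq P_{\tau-1}$, we have $|Q_\tau|\le M+1$. Thus $|Y|\le V+2M+2$ and $Y_+\le V+1$. The bound on $\E e^{V/4}$ now implies $\E[Y^2e^{Y_+/8}]\le C$ for a universal constant $C$. Using $e^y\le1+y+\frac12y^2e^{y_+}$, we get $\E e^{\lambda Y}\le1-\lambda+C\lambda^2/2\le1$ for $\lambda=\min\{1/8,2/C\}$.
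\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Let $\Lambda=\log(N/\delta)\ge1$, $A=1+2/\lambda+2M$ and $\rho=R/(A\sqrt M+1)$. For large $c_0$ we have $\rho\ge\sqrt{T\Lambda}$. Let $\kappa=\lceil\log_2(T/\rho)\rceil$.

We draw the $i_t$ independently. By Hoeffding's inequality, with probability at least $1-\delta/2$ the realized gain is at least $\sum_t\inner{x_t,g_t}-\rho$. It is therefore enough to bound the regret of the distributions $x_t$ by $A\sqrt M\rho$, with probability at least $1-\delta/2$. If $N\le\kappa$, exponential weights on all experts does this. So assume that $\kappa<N$.

The algorithm has epochs $k=0,\ldots,\kappa-1$, after which it follows expert $1$. Epoch $k$ has rate $\eta_k=2^{-k}\Lambda/(\rho\sqrt M)$, so that $M\eta_k^2\le1$ and $M\eta_k^2T\le\Lambda$. Unless the game ends first, the epoch consists of $m=\lceil3A\Lambda\rceil$ short runs. Each has fresh noise and horizon $\lceil1/(M\eta_k^2)\rceil$, cut off at the end of the game. Its initial scores are $\eta_k$ times the gains accumulated since the epoch began. The number of subscriptions is at most $\kappa mM+1=O(\Lambda\log(T/R))$.

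By Lemma~\ref{lem:mgf}, the products of the variables $e^{\lambda X}$ over the successive runs of an epoch form a nonnegative supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ the sum of the variables $X$ in each epoch is at most $\log(2\kappa/\delta)/\lambda\le2\Lambda/\lambda$. Assume this event.

Let $r_k$ be the number of runs executed in epoch $k$, and let $R_k$ be the regret in that epoch to the overall best expert. The $\psi$ terms telescope within the epoch. They start at $\log N$, and they end at no less than $\eta_k$ times the best expert's gain in the epoch. At most $M\eta_k^2T+1\le2\Lambda$ runs do not overflow. Therefore
\[
\eta_kR_k\le\log N+\frac{2\Lambda}\lambda+2M\Lambda-r_k\le A\Lambda-r_k\;.
\]
Every epoch thus has $R_k\le A\Lambda/\eta_k$, and a completed epoch has $R_k\le-A\Lambda/\eta_{k+1}$. The rounds after the last epoch contribute at most $T\le A\Lambda/\eta_\kappa$. So the regret is at most $A\Lambda/\eta_0=A\sqrt M\rho$ if the game ends in epoch $0$, and at most $0$ otherwise.
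\end{proof}

\section{Tracking}

To compete with a changing expert, we keep all scores within a bounded distance of the top. This is a standard device \cite{LW94,HW98}, and it plays the role of the projection step in \cite{DM19}.

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Let $H=\log(NT/S)+3$. In a run with rate $\eta$, set $a_0=0$, $\mu_0=0$ and
\[
\mu_t=\max(a_{t-1}+\eta g_t)\;,\qquad a_t(j)=\max\{a_{t-1}(j)+\eta g_t(j),\;\mu_t-H\}\;.
\]
Then $\mu_t=\max a_t$. Let $\tilde g_t=(a_t-a_{t-1})/\eta$. Since $\mu_t\le\mu_{t-1}+\eta$ and $a_{t-1}(j)\ge\mu_{t-1}-H$, we have $g_t(j)\le\tilde g_t(j)\le1$. The vectors $\tilde g_t$ do not depend on the run's noise, and we execute Algorithm~\ref{alg:run} on them.

We first bound the effect on the algorithm's gain. Suppose that $\tilde g_t(j)\ne g_t(j)$. Then $a_{t-1}(j)<\mu_{t-1}+1-H$. Let $i\ne j$ maximize $a_{t-1}$. By Lemma~\ref{lem:path}, $x_t(j)>0$ requires $Z_j-Z_i>H-3$. The difference of two independent Gumbel variables is logistic, so this has probability at most $e^{3-H}=S/(NT)$. Summing over $j$ and $t$ gives
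\[
\E\sum_{t\le\tau}\inner{x_t,\tilde g_t-g_t}\le S\le S/\eta\;.
\]

Next, let $(j_t)$ be the best $S$-piece comparator. If it equals $j$ in rounds $s+1,\ldots,s'$ of the run, then $\mu_{s'}\ge a_{s'}(j)\ge\mu_s-H+\eta\sum_{t=s+1}^{s'}g_t(j)$. Summing over the pieces,
\[
\eta\sum_{t\le\tau}\tilde g_t(1)=a_\tau(1)\ge\mu_\tau-H\ge\eta\sum_{t\le\tau}g_t(j_t)-(S+1)H\;.
\]
Apply Theorem~\ref{thm:run} to the gains $\tilde g_t$ with $j^*=1$. This gives \eqref{eq:hyp} for the true gains, with $B=\log N+2+S+(S+1)H=O(\Lambda)$. Lemma~\ref{lem:chain} with $\rho=R/42$ proves the upper bound.

For the lower bound, note that $R\ge\Lambda\ge S\log N$ and $SJ\le T$. When $N\ge T^2$ we thus have $\lfloor N/S\rfloor/J\ge\sqrt N/2$ and $\Lambda=O(S\log N)$. Theorem~\ref{thm:lowerS} shows that $\Omega(SJ\log N)=\Omega(\Lambda\log(T/R))$ subscriptions are needed.
\end{proof}

\section{Proof of Lemma~\ref{lem:lag}}\label{sec:lag}

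We cannot use \eqref{eq:gumbel} directly, because $\tau$ depends on the noise. We split the noise into parts, one of which has no effect on the top score up to time $\tau$. The argument is similar to the analysis of stable compression schemes in \cite{BHMZ20}.

Let $q=M+2$, and let $Z_{j,r}$, for $j\in[N]$ and $r\in[q]$, be independent standard Gumbel variables. By \eqref{eq:gumbel} we may take $Z_j=\max_rZ_{j,r}-\log q$. Call the maximizing $r$ the \emph{color} of $j$. Define
\[
m_t^{r}=\max_j\big(a_t(j)+Z_{j,r}\big)-\log q\;,\qquad m_t^{-r}=\max_{r'\ne r}m_t^{r'}\;.
\]
Fix $s\in\reals$. Let $t_r$ be the first $t\le n$ with $m_t^{-r}<\psi(a_t)-s$. Let $E_r$ be the event that $t_r$ exists and $m_{t_r}^r<\psi(a_{t_r})-s$. The time $t_r$ is independent of $(Z_{j,r})_{j\in[N]}$, so \eqref{eq:gumbel} gives $\Pr(E_r)\le\exp(-e^s/q)$.

Suppose that $\psi(a_\tau)-\max u_\tau>s$. The maximizers of $u_0,\ldots,u_{\tau-1}$ lie in $P_{\tau-1}$, and almost surely $u_\tau$ has a unique maximizer. So at most $M+1$ experts are ever at the top up to time $\tau$, and some color $r$ belongs to none of them. For this $r$ we have $m_t^{-r}=\max u_t\ge m_t^r$ for all $t\le\tau$. Hence $t_r\le\tau$, and $E_r$ occurs. By a union bound,
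\[
\Pr\big(\psi(a_\tau)-\max u_\tau>s\big)\le q\exp(-e^s/q)\;.
\]
Therefore $\E\exp(\psi(a_\tau)-\max u_\tau)\le\int_0^\infty qe^{-y/q}\,dy=q^2$. \qed

\end{document}
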